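# How Far Can Reordering Improve Dual-Phase Federated Training? Tight Bounds for Convex Clients with a Common Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPFT divides each round of federated training into two phases. A client first updates its prompts and a shared transformation module, and then updates that module and the rest of the shared model. We determine how much can be gained by reordering these $R$ local steps.

We consider $L$-smooth convex clients whose losses have a common minimizer in the shared parameters, and whose average is strongly convex with condition number $\kappa$. We assume exact gradients, full participation, plain averaging, a fixed ratio of the two step types, and a constant step size $\eta\le 1/(2LR)$. Every fixed order then needs $\Theta(\kappa+d\kappa^{3/2})$ rounds per constant-factor error reduction in the worst case, where $d$ is the discrepancy of the order. The order used by FedPFT is the worst one up to constants. It needs $\Theta(\kappa^{3/2})$ rounds even on quadratics.

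On quadratics, the best order with at most $K$ phases, $3\le K\le R$, needs $\Theta(\kappa+\kappa^{5/4}/K+\kappa^{3/2}/R)$ rounds. This lower bound also holds for random orders with fixed step counts. Choosing the type of each step by an independent coin gives $\Theta(\kappa)$.

## 1 Introduction

Federated Learning (FL) trains a shared model by averaging updates computed on separate clients [1]. When clients hold different data, their updates disagree, and local training can lead the average away from the solution.

Personalized FL reduces this disagreement by keeping some parameters on each client. In FedPFT, proposed by Wu et al. [2], these parameters are prompts $p_i$. They steer a shared feature transformation module $\tau$, which sits between a shared feature extractor and a shared classifier. We write $\theta$ for the extractor and classifier together. A round consists of $R_f$ *alignment steps* on $(\tau,p_i)$, followed by $R_a$ *training steps* on $(\theta,\tau)$.

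Wu et al. find that this alternation gives the largest gain in their ablation study. Their convergence theorem absorbs its effect into an assumed gradient error $\delta$, and so cannot compare one order with another. This raises a question: **if personalization removes all disagreement about the solution, what does the order of the local steps cost, and how much of that cost can a better order remove?**

A toy example shows that there is a cost. Take the default $(R_f,R_a)=(4,1)$, step size $1$, and two clients with the $1$-smooth losses
$$F_1=\tfrac14(\theta+\tau)^2,\qquad F_2=\tfrac1{32}(\theta+2\tau)^2 .$$
Both losses are minimized at the origin. In one round, the clients move $w=(\theta,\tau)$ by
$$-\tfrac{\theta+\tau}{32}\,(1,31)\qquad\text{and}\qquad-\tfrac{\theta+2\tau}{4096}\,(81,1562).$$
The server therefore applies a map $I-M$, where $\det M$ is a positive multiple of $1562-31\cdot81<0$. So $M$ has a negative eigenvalue, and **the iterates diverge**. The two shared blocks see the gradient at different times, which tilts each client's update by a different amount.

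Avoiding this failure forces a small step size. Table 1 gives the resulting round complexities.

| Order of the $R$ local steps | Smooth convex clients | Quadratic clients |
|---|---|---|
| FedPFT | $\Theta(\kappa^{3/2})$ | $\Theta(\kappa^{3/2})$ |
| Best fixed order with at most $K$ phases, $3\le K\le R$ | $\Theta(\kappa+\kappa^{3/2}/K)$ | $\Theta(\kappa+\kappa^{5/4}/K+\kappa^{3/2}/R)$ |
| Uniform shuffle | $\Theta(\kappa+\kappa^{3/2}/R)$ | $\Theta(\kappa+\kappa^{3/2}/R)$ |
| Independent coins | $\Theta(\kappa)$ | $\Theta(\kappa)$ |

*Table 1: Worst-case round complexity in the setting of Section 3, with $R_a/R\le1/2$ fixed.*

In that setting, our contributions are the following.

- We determine the round complexity of every fixed order on smooth convex clients, up to absolute constants (Theorem 1). The same construction shows that the $T^{-2/3}$ term in the theorem of Wu et al. cannot be replaced by a faster rate (Corollary 1).
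- We prove a lower bound on quadratics for all orders with $K$ phases and fixed step counts, including random orders. We give a matching order for $3\le K\le R$ (Theorem 2).
- We show that shuffling the steps leaves a cost of $\kappa^{3/2}/R$, while independent coins remove it (Theorem 3).

## 2 Related Work

**Partial personalization.** The closest analysis is that of Pillutla et al. [3]. They prove upper bounds for simultaneous and alternating updates of shared and personal parameters, called FedSim and FedAlt. Chen et al. [4] sharpen the simultaneous bounds using a server step size. Mishchenko et al. [5] study the common-minimizer assumption that we adopt, and their basic method takes one shared gradient step per round. In these methods all shared parameters move together. Our lower bounds use the fact that FedPFT trains one shared block while another is frozen.

**Lower bounds for local training.** Woodworth et al. [6], Glasgow et al. [7] and Patel et al. [8] bound the client drift of Local SGD from below. Wang [9] studies the displacement of the fixed point on quadratics. These results concern joint updates, which need only $O(\kappa)$ rounds when convex clients share a minimizer (see [10] and Remark 1). Liu [11] constructs quadratics on which training stalls when each client projects onto its own subspace. In our examples, all clients may use identical masks. We know of no earlier matching bounds in terms of the order of the local block updates.

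**Block orders.** Sun and Ye [12] separate cyclic from random coordinate descent on a single objective, where both converge. Zhu et al. [13] use cross-curvature to predict the performance of block updates, including FedSim and FedAlt. Lu et al. [14] use discrepancy to order the examples in SGD. Our upper bound for independent coins adapts the standard weighted-norm argument for random block updates [15, 16].

**Splitting methods.** Our centered orders follow Strang's symmetric splitting [17]. The positive term in Lemma 6 is inspired by the theorem of Sheng [18] and Suzuki [19] that splittings with nonnegative coefficients have order at most two. That theorem concerns approximation error as the step tends to zero. We need an instability bound that is uniform in the order, the number of phases and the step size, and we must handle a discretization term of the opposite sign. Negative eigenvalues like the one in our toy example also arise from unmatched projectors in tomography [20].

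## 3 Methodology

### 3.1 Workflow Overview

There are $N$ clients. Client $i$ has loss $L_i(w,p_i)$, where $w=(\theta,\tau)$ is shared. An *order* is a word $\xi\in\{0,1\}^R$ with $R_a$ ones, which mark training steps, and $R_f$ zeros, which mark alignment steps. We assume $R_f\ge R_a\ge1$, which includes the range recommended in [2], and put
$$\rho=R_a/R\le\tfrac12,\qquad h=\eta R .$$

Each round has three parts.

1. Every client starts from $x_0=(\theta,\tau,p_i)$.
2. For $r=1,\dots,R$, it computes
$$g_r=\nabla L_i(x_{r-1}),\qquad x_r=x_{r-1}-\eta P_rg_r,\qquad P_r=\operatorname{diag}\big(\xi_rI,\;I,\;(1-\xi_r)I\big).$$
3. The client keeps its prompts, and the server averages the shared parameters.

This is Algorithm 1 of [2] with an arbitrary order, one common step size, and an exact gradient step in place of each epoch.

### 3.2 Problem Formulation

Write $\mathbf x=(w,p_1,\dots,p_N)$ and $\|\mathbf x\|^2=\|w\|^2+\frac1N\sum_i\|p_i\|^2$. We normalize the smoothness constant to $1$.

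**Assumption 1 (Smooth convex clients).** Each $L_i$ is convex and has a $1$-Lipschitz gradient.

**Assumption 2 (Common minimizer).** There are $w^*,p_1^*,\dots,p_N^*$ such that $(w^*,p_i^*)$ minimizes $L_i$ for every $i$.

**Assumption 3 (Conditioning).** The average $\mathcal L(\mathbf x)=\frac1N\sum_iL_i(w,p_i)$ is $1/\kappa$-strongly convex in the norm above, where $\kappa\ge1$.

After translating, all these minimizers and minimum values are zero. In particular, $\mathcal L(\mathbf x)\ge\|\mathbf x\|^2/(2\kappa)$. Let $\mathcal C_\kappa$ be the class of problems satisfying Assumptions 1–3, with any number of clients and any dimensions. Let $\mathcal Q_\kappa$ be its quadratic subclass.

Let $\mathbf x^k$ be the state after $k$ rounds. A step size *attains* $T$ on a class if, for every problem in the class and every start, there is a constant $A$ with
$$\mathbb E\|\mathbf x^k\|^2\le Ae^{-k/T}\qquad\text{for all }k .$$
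The *round complexity* $\mathcal T$ is the infimum of the values $T$ attained by step sizes with $h\le1/2$. The theorem in [2] also requires this bound on $h$. The step size may depend on the order and on $\kappa$. All our upper bounds hold with $A=\|\mathbf x^0\|^2/\rho$.

### 3.3 Update Orders

A *phase* is a maximal run of equal letters. Define
$$\delta_r=\xi_r-\rho,\qquad z_r=\sum_{j\le r}\delta_j,\qquad d(\xi)=\frac1{RR_a}\sum_{r=1}^R|z_r|=\frac1R\sum_{r=1}^R\Big|\frac{\xi_1+\dots+\xi_r}{R_a}-\frac rR\Big|.$$
Thus $z_0=z_R=0$. The *discrepancy* $d\in(0,1]$ measures how unevenly the training steps are spread over the round.

**FedPFT order.** All zeros come first. The graph of $|z_r|$ is a triangle with base $R$ and height $\rho R_f$, so $d=(1-\rho)/2\ge1/4$.

**Centered orders.** Let $3\le K\le R$, let $q$ be the denominator of $\rho$ in lowest terms, and put
$$n=\min\{\lfloor (K-1)/2\rfloor,\;R/q\}\ge K/\max\{4,q\}.$$
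Cut the round into $n$ segments whose lengths are multiples of $q$ and differ by at most $q$. Each length $\ell$ is at most $2R/n$. In each segment, place $\rho\ell$ consecutive ones whose midpoint is within $1/2$ of the midpoint of the segment. This order has at most $2n+1\le K$ phases. Also, $z_r$ vanishes at the ends of the segments and $|z_r|\le\rho\ell$ inside them. Hence $d\le2/n$.

**Random orders.** A *random order* is a distribution on words with exactly $R_a$ ones. In each round, every client draws a word from it, independently of earlier rounds. Fixed orders and the uniform shuffle are special cases.

**Independent coins.** Each $\xi_r$ equals $1$ with probability $\rho$, independently of the past. The number of ones varies, so this is not a random order in the sense above.

## 4 Theoretical Analysis

Throughout, $c$ and $C$ denote positive constants that depend only on $\rho$. Set
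$$D=\operatorname{diag}(\rho I,I,(1-\rho)I),\qquad Z=\operatorname{diag}(I,0,-I),\qquad V(x)=\langle x,D^{-1}x\rangle .$$
Then $P_r=D+\delta_rZ$. The potential $\mathbf V(\mathbf x)=\frac1N\sum_iV(w,p_i)$ satisfies $\|\mathbf x\|^2\le\mathbf V(\mathbf x)\le\|\mathbf x\|^2/\rho$. By convexity, server averaging does not increase the mean of $V$ over the clients.

### 4.1 Propositions

**Proposition 1 (Smooth convex functions; [21, Theorem 2.1.5]).** If $f$ is convex and $1$-smooth with minimum $f(0)=0$, then
$$\|\nabla f(x)\|^2\le2f(x),\qquad\langle x,\nabla f(x)\rangle\ge f(x)+\tfrac12\|\nabla f(x)\|^2,$$
$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12\|y-x\|^2 .$$

**Proposition 2 (Summation by parts).** If $y_0=0$, then
$$\sum_{r=1}^R(y_r-y_{r-1})v_r=\sum_{r=1}^Ry_r(v_r-v_{r+1})+y_Rv_{R+1}.$$

### 4.2 Lemmas

The first two lemmas reduce the problem to finding the largest safe value of $h$.

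**Lemma 1 (Small steps are slow).** For any random order, and for independent coins, a step size with $h\le1/2$ that attains $T$ on $\mathcal Q_\kappa$ satisfies $T\ge\kappa/(4\rho h)$.

*Proof.* Take $L_i(x)=\|x\|^2/(2\kappa)$ and a scalar $\theta^0=1$. A round multiplies $\mathbb E\theta$ by $(1-\eta/\kappa)^{R_a}$ for a random order, and by $(1-\rho\eta/\kappa)^R$ for coins. Both factors are at least $1-\rho h/\kappa\ge e^{-2\rho h/\kappa}$. Hence $\mathbb E\|\mathbf x^k\|^2\ge e^{-4\rho hk/\kappa}$. ∎

For one client's round, write $f=L_i$, $f_0=f(x_0)$ and $g_{R+1}=\nabla f(x_R)$. Smoothness gives $\|g_{r+1}-g_r\|\le\eta\|g_r\|$, and so $\|g_r\|\le e^h\|g_1\|$. For $h\le1/10$ it follows that
$$\|g_r\|\le\sqrt2\,\|g_1\|,\qquad\|g_{r+1}-g_r\|\le\sqrt2\,\eta\|g_1\|.\tag{1}$$
The *order error* is the mean gradient over the training steps minus the mean gradient over all steps:
$$\mathcal E=\frac1{R_a}\sum_{r=1}^R\delta_rg_r=\frac1{R_a}\sum_{r=1}^Rz_r(g_r-g_{r+1}).\tag{2}$$

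**Lemma 2 (Small order error gives contraction).** Consider a random order with $h\le1/10$. Suppose that $\|\mathbb E\mathcal E\|\le\omega\|g_1\|$ for every client and every start, where $\omega\le1/(4\sqrt\kappa)$. Then
$$\mathbb E\mathbf V(\mathbf x^{k+1})\le\Big(1-\frac{\rho h}{4\kappa}\Big)\mathbb E\mathbf V(\mathbf x^k).$$

*Proof.* Since $x_R-x_0=-\eta D\sum_rg_r-\rho hZ\mathcal E$, we have
$$V(x_R)=V(x_0)-2\eta\sum_r\langle x_0,g_r\rangle-2h\langle x_0,\rho D^{-1}Z\mathcal E\rangle+V(x_R-x_0).$$
We bound the last three terms in turn.

By (1) and Proposition 1, $\|g_r\|^2\le4f_0$ and $\|x_{r-1}-x_0\|^2\le4h^2f_0$. Proposition 1 then gives
$$\langle x_0,g_r\rangle\ge f(x_{r-1})+\langle g_r,x_0-x_{r-1}\rangle\ge f_0-\tfrac12\|x_0-x_{r-1}\|^2\ge(1-2h^2)f_0 .$$

Since $\|\rho D^{-1}Z\|\le1$, the expectation of the term containing $\mathcal E$ is at most
$$2h\omega\|x_0\|\sqrt{2f_0}\le\tfrac h2f_0+4h\omega^2\|x_0\|^2 .$$

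Each block is active in a fraction of the steps equal to its entry in $D$. Cauchy–Schwarz within each block therefore gives
$$V(x_R-x_0)\le\eta^2R\sum_r\|g_r\|^2\le4h^2f_0 .$$

As $4h+4h^2\le1/2$, these bounds yield
$$\mathbb EV(x_R)\le V(x_0)-hf_0+4h\omega^2\|x_0\|^2 .$$
After averaging over clients, the expected decrease of $\mathbf V$ is at least
$$h\Big(\frac1{2\kappa}-4\omega^2\Big)\|\mathbf x\|^2\ge\frac{\rho h}{4\kappa}\mathbf V(\mathbf x).\qquad∎$$

**Lemma 3 (Few phases force imbalance).** An order with at most $K$ phases satisfies
$$d\ge\frac1{8K},\qquad\sum_{r=1}^Rz_r^2\ge\frac{\rho^2R^3}{64K^2}.$$

*Proof.* A phase of length $\ell$ gives $\ell+1$ consecutive values of $z$, counting the value just before the phase. They form an arithmetic progression whose difference is at least $\rho$ in absolute value. Pairing terms from opposite ends shows that their absolute values sum to at least $\rho\ell^2/4$.

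Each index belongs to at most two of these progressions, and the squared phase lengths sum to at least $R^2/K$. Hence $\sum_r|z_r|\ge\rho R^2/(8K)$. This is the first claim, and Cauchy–Schwarz gives the second. ∎

The next lemma shows that two clients can exploit all of the discrepancy. We choose their gradients first and then build losses that produce them.

**Lemma 4 (A spurious fixed point).** Fix an order and a step size with $h\le1/2$. If $hd\ge300/\sqrt\kappa$, then some two-client problem in $\mathcal C_\kappa$ has a nonzero fixed point.

*Proof.* **Gradients.** For each sign, define scalars $g_1^\pm,\dots,g_R^\pm$ by
$$g_r^\pm-g_{r+1}^\pm=\frac\eta{20}\,(2\pm\operatorname{sign}z_r)\quad(r<R),\qquad\frac1R\sum_rg_r^\pm=1 .$$
Each sequence decreases by at most $3h/20$ in total, so it lies in $[0.9,1.1]$. Let $m_\pm=\frac1{R_a}\sum_r\xi_rg_r^\pm$. By Proposition 2,
$$m_\pm-1=\frac1{R_a}\sum_{r<R}z_r(g_r^\pm-g_{r+1}^\pm),\qquad\text{so}\qquad m_+-m_-=\frac{hd}{10}.$$
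Put $b_\pm=1/m_\pm$ and $a_\pm=(b_\pm,1)$. Then $\|a_\pm\|^2\le2.24$ and $|b_+-b_-|\ge hd/13$.

**Losses.** Set $u_R^\pm=20$ and, for $r<R$,
$$u_r^\pm=u_{r+1}^\pm+\eta(1+\xi_rb_\pm^2)\,g_r^\pm .$$
Let $\psi_\pm(0)=0$. Let $\psi_\pm'$ be the piecewise linear function through $(0,0)$ and the points $(u_r^\pm,g_r^\pm)$, continued with slope $1/20$ outside $[0,u_1^\pm]$. Its slopes are
$$\frac1{20},\qquad\frac{g_R^\pm}{20},\qquad\frac{2\pm\operatorname{sign}z_r}{20(1+\xi_rb_\pm^2)g_r^\pm},$$
and they all lie in $[1/50,1/6]$. For $w\in\mathbb R^2$, define
$$F_\pm(w)=\psi_\pm(\pm\langle a_\pm,w\rangle),\qquad L_\pm(w,p)=F_\pm(w)+\tfrac12p^2 .$$
These losses are convex, $1$-smooth and minimized at zero.

The smaller eigenvalue of a positive definite $2\times2$ matrix is at least its determinant divided by its trace. Hence $(F_++F_-)/2$ is strongly convex with constant at least
$$\frac1{100}\lambda_{\min}\big(a_+a_+^\top+a_-a_-^\top\big)\ge\frac{(b_+-b_-)^2}{448}\ge\Big(\frac{hd}{300}\Big)^2\ge\frac1\kappa .$$

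**Fixed point.** The vectors $a_\pm$ are linearly independent, so some $\bar w\ne0$ satisfies $\pm\langle a_\pm,\bar w\rangle=u_1^\pm$ for both signs. Start from $\bar w$ with zero prompts. By induction, client $\pm$ evaluates $\psi'_\pm$ at $u_r^\pm$ in step $r$. Its total displacement is
$$\mp\eta\Big(b_\pm\sum_r\xi_rg_r^\pm,\ \sum_rg_r^\pm\Big)=\mp\eta\,(R_a,R).$$
The two displacements cancel at the server. ∎

Quadratic losses cannot change their curvature along the trajectory, so they need a different argument. Fix a random order. For $e=(e_\theta,e_\tau)\in(0,1/2]^2$, define
$$v_r=\prod_{j<r}\big(1-\eta(e_\tau+\xi_je_\theta)\big),\qquad W(e)=\mathbb E\sum_{r=1}^Rv_r,\qquad s(e)=\frac{\mathbb E\sum_{r=1}^R\xi_rv_r}{W(e)}.$$
Consider the loss $\frac12\langle a,w\rangle^2$, where the two blocks of $a$ have squared norms $e_\theta$ and $e_\tau$. Just before step $r$, the residual $\langle a,w\rangle$ is $v_r$ times its initial value. The expected displacement in one round is therefore
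$$-\eta W(e)\operatorname{diag}\big(s(e)I,\;I\big)\,aa^\top w.\tag{3}$$
We call $s(e)\in(0,1)$ the *training share*.

**Lemma 5 (Unequal shares cause divergence).** Let $h\le1/2$ and $\lambda>0$. Suppose that $e,e'\in[\lambda,1/2]^2$ satisfy $s(e')-s(e)=2\varepsilon>0$. If $\kappa\ge112/(\lambda\varepsilon^2)$, then $\mathbb E\|\mathbf x^k\|^2$ grows exponentially for some eight-client problem in $\mathcal Q_\kappa$ and some start.

*Proof.* Let $\theta,\tau\in\mathbb R^2$ and $\nu^2=\lambda/8$. Four clients have the losses $\frac12\langle a,w\rangle^2+\frac12p^2$, where
$$a=\Big(\nu b,\ \pm\sqrt{e_\theta-\nu^2b^2}\ ;\ \nu,\ \pm\sqrt{e_\tau-\nu^2}\Big),\qquad b=1+\varepsilon\le2,$$
with one client for each pair of signs. The other four clients use $e'$ and $b=1$. All losses are $1$-smooth and minimized at zero.

Averaging over the signs decouples the second coordinate of each block, both in the Hessian and in (3). These two coordinates have curvature at least $\lambda/2$. On the first coordinates of the two blocks, the average Hessian is
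$$\frac{\nu^2}2\left[\binom{1+\varepsilon}1(1+\varepsilon,\ 1)+\binom11(1,\ 1)\right].$$
The bracket has determinant $\varepsilon^2$ and trace at most $7$. So the smaller eigenvalue of this Hessian is at least $\lambda\varepsilon^2/112$, and the problem lies in $\mathcal Q_\kappa$.

On the same two coordinates, (3) gives $\mathbb Ew^{k+1}=(I-M)\mathbb Ew^k$, where
$$M=\frac{\eta\nu^2}2\left[W(e)\binom{(1+\varepsilon)s(e)}1(1+\varepsilon,\ 1)+W(e')\binom{s(e')}1(1,\ 1)\right].$$
Its determinant is
$$\Big(\frac{\eta\nu^2}2\Big)^2W(e)W(e')\,\varepsilon\,\big((1+\varepsilon)s(e)-s(e')\big)<0 .$$
Thus $I-M$ has a real eigenvalue greater than $1$. Start at a corresponding eigenvector and apply Jensen's inequality. ∎

The main lemma states that no order can keep the training share constant.

**Lemma 6 (The share must vary).** Let $h\le1/2$ and $\lambda=2^{-16}\rho$. For every random order whose words have at most $K$ phases, there are $e,e'\in[\lambda,1/2]^2$ with
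$$s(e')-s(e)\ge c\Big(\frac hR+\frac{h^2}{K^2}\Big).$$
For the FedPFT order, the right side can be replaced by $\rho h/64$.

*Proof.* Parametrize $e$ by $\alpha,\beta\in(0,1/2]$ through
$$1-\eta(e_\tau+je_\theta)=\exp(-\eta(\alpha+j\beta)),\qquad j\in\{0,1\}.$$
Since $\eta\le1/4$, we have $e_\tau\in[\alpha/2,\alpha]$ and $e_\theta\in[\beta/2,\beta]$.

**Step 1: a path of curvatures.** Fix a scale $\gamma\in(0,1/8]$, to be chosen in Step 4. Let $s_0$ be the share at $(\alpha,\beta)=(2\gamma,\gamma)$, and consider the path
$$(\alpha,\beta)=(2\gamma-s_0y,\ \gamma+y),\qquad0\le y\le\gamma .$$
Both coordinates stay in $[\gamma,2\gamma]$. Hence, along the path,
$$\tfrac12\le v_r\le1\quad(r\le R+1),\qquad\tfrac12\gamma\eta\le v_r-v_{r+1}\le4\gamma\eta\quad(r\le R).\tag{4}$$
Define
$$\tilde\delta_r=\xi_r-s_0,\qquad\tilde z_r=\sum_{j\le r}\tilde\delta_j,\qquad\Phi(y)=\mathbb E\sum_r\tilde\delta_rv_r=W\cdot(s-s_0).$$
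Then $\Phi(0)=0$. Also put $X=\mathbb E\sum_rz_r^2$ and $\tilde X=\mathbb E\sum_r\tilde z_r^2$.

**Step 2: the endpoint is small.** The number of ones is fixed, so $\tilde z_R=R(\rho-s_0)$ is not random. At $y=0$, Proposition 2 gives
$$\tilde z_R\,\mathbb Ev_{R+1}=-\mathbb E\sum_r\tilde z_r(v_r-v_{r+1}).$$
By (4) and Cauchy–Schwarz, $|\tilde z_R|\le8\gamma\eta\sqrt{R\tilde X}$. Using $h\le1/2$, we obtain
$$\tilde z_R^2\le32\gamma^2\eta\tilde X,\qquad R\tilde z_R^2\le16\gamma^2\tilde X\le\tilde X/4.\tag{5}$$
Since $\tilde z_r=z_r+(r/R)\tilde z_R$, the triangle inequality gives $|\sqrt X-\sqrt{\tilde X}|\le\frac12\sqrt{\tilde X}$. Therefore
$$X/4\le\tilde X\le4X.\tag{6}$$

**Step 3: the derivative.** The path was chosen so that $\partial_yv_r=-\eta\tilde z_{r-1}v_r$. Moreover, $2\tilde\delta_r\tilde z_{r-1}=\tilde z_r^2-\tilde z_{r-1}^2-\tilde\delta_r^2$. Proposition 2 now yields
$$-\frac2\eta\Phi'(y)=\underbrace{\mathbb E\Big[\sum_r\tilde z_r^2(v_r-v_{r+1})+\tilde z_R^2v_{R+1}\Big]}_{A(y)}-\underbrace{\mathbb E\sum_r\tilde\delta_r^2v_r}_{B(y)} .$$
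We have $\sum_r\tilde\delta_r^2\ge R\rho(1-\rho)\ge\rho R/2$ and $|\tilde\delta_r|\le1$. Together with (4)–(6), this gives, for every $y\in[0,\gamma]$,
$$\frac{\gamma\eta X}8\le A(y)\le32\gamma\eta X,\qquad\frac{\rho R}4\le B(y)\le R .$$

**Step 4: a scale without cancellation.** The bounds on $A$ are proportional to $\gamma$, while $X$ and the bounds on $B$ do not depend on $\gamma$. We can therefore make one of the two terms dominate.

- If $\eta X\ge128R$, take $\gamma=1/8$. Then $A-B\ge\eta X/128$ along the whole path.
- If $\eta X<128R$, take $\gamma=2^{-15}\rho$. Then $A\le\rho R/8$, so $B-A\ge\rho R/8$ along the whole path.

In both cases, $\Phi'$ has constant sign and $|\Phi(\gamma)|\ge c\eta(\eta X+R)$. Both endpoints of the path give points of $[\lambda,1/2]^2$. Since $W\le R$, their shares differ by at least $c(\eta^2X/R+\eta)$. Lemma 3 gives the first claim.

**The FedPFT order.** Fix $\beta=1/4$ and let $\alpha$ range over $[1/4,1/2]$. Let $\bar r_1$ and $\bar r_0$ be the $v_r$-weighted mean indices of the training steps and of the alignment steps. The weights decrease, so $\bar r_0\le(R_f+1)/2$, while $\bar r_1\ge R_f+1$. Hence
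$$-\partial_\alpha\log\frac s{1-s}=\eta(\bar r_1-\bar r_0)\ge\frac h4 .$$
The weights lie in $[1/2,1]$ and decrease, so $\rho/2\le s\le\rho$ and $s(1-s)\ge\rho/4$. Thus $-\partial_\alpha s\ge\rho h/16$, and integrating over $\alpha$ gives the second claim. ∎

### 4.3 Theorems and Discussion

**Theorem 1 (Every fixed order on smooth convex clients).** In the setting of Section 3, a fixed order with discrepancy $d$ has round complexity on $\mathcal C_\kappa$ satisfying
$$\frac1\rho\max\Big\{\frac\kappa2,\ \frac{d\kappa^{3/2}}{1200}\Big\}\le\mathcal T\le\frac{40\kappa+24d\kappa^{3/2}}\rho .$$
In particular, the FedPFT order has $\mathcal T=\Theta(\kappa^{3/2}/\rho)$, the largest possible value up to an absolute constant. For fixed $\rho$ and $3\le K\le R$, the best fixed order with at most $K$ phases has $\mathcal T=\Theta(\kappa+\kappa^{3/2}/K)$.

*Proof.* By Lemma 4, a step size with $h\le1/2$ can attain a finite $T$ only if $h<300/(d\sqrt\kappa)$. Lemma 1 gives the lower bound.

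By (1) and (2), $\|\mathcal E\|\le\sqrt2\,hd\,\|g_1\|$ for $h\le1/10$. So Lemma 2 applies with $h=\min\{1/10,\ 1/(6d\sqrt\kappa)\}$. It gives $\mathcal T\le4\kappa/(\rho h)$, which implies the upper bound.

The FedPFT order has $d\ge1/4$, and every order has $d\le1$. The last claim follows from Lemma 3 and the bound $d\le2/n$ for centered orders. ∎

**Theorem 2 (The limit of reordering on quadratics).** Fix $\rho$. In the setting of Section 3, the following hold on $\mathcal Q_\kappa$, with constants depending only on $\rho$.

(a) Every random order whose words have at most $K$ phases has
$$\mathcal T\ge c\Big(\kappa+\frac{\kappa^{5/4}}K+\frac{\kappa^{3/2}}R\Big).$$

(b) For $3\le K\le R$, the centered order matches this bound up to a constant factor.

(c) The FedPFT order has $\mathcal T=\Theta(\kappa^{3/2})$ for every $R$. If $C/\sqrt\kappa\le h\le1/2$, it diverges exponentially on some problem in $\mathcal Q_\kappa$.

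*Proof.* (a) By Lemmas 5 and 6, some problem in $\mathcal Q_\kappa$ diverges unless $h/R+h^2/K^2\le C/\sqrt\kappa$. A step size that attains a finite $T$ must therefore satisfy
$$h\le C\min\{1,\ K\kappa^{-1/4},\ R\kappa^{-1/2}\}.$$
Now apply Lemma 1.

(b) Let $H$ be the Hessian of a client, so that $g_r-g_{r+1}=\eta HP_rg_r$. Put $Y_r=\sum_{j\le r}z_jP_j$. By (2) and Proposition 2,
$$\mathcal E=\frac\eta{R_a}H\sum_rz_rP_rg_r=\frac\eta{R_a}H\Big[\sum_rY_r(g_r-g_{r+1})+Y_Rg_{R+1}\Big].$$
Consider one segment, and index its steps by $1,\dots,\ell$. Since $z$ vanishes at both ends and the ones are centered,
$$\Big|\sum_jz_j\Big|=\Big|\sum_j\xi_j\Big(j-\frac{\ell+1}2\Big)\Big|\le\frac{\rho\ell}2,\qquad\sum_jz_j\delta_j=\frac12\sum_j\delta_j^2\le\frac\ell2 .$$
As $P_j=D+\delta_jZ$, a complete segment contributes at most $\ell$ to $\|Y_r\|$. An incomplete segment contributes at most $\ell^2$. Hence $\|Y_R\|\le R$ and $\|Y_r\|\le R+4R^2/n^2$. For $h\le1/10$, (1) gives
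$$\|\mathcal E\|\le\frac{\sqrt2\,\eta}{\rho R}\Big[h\Big(R+\frac{4R^2}{n^2}\Big)+R\Big]\|g_1\|\le C\Big(\frac hR+\frac{h^2}{K^2}\Big)\|g_1\| .$$
Lemma 2 now applies with $h=c\min\{1,K\kappa^{-1/4},R\kappa^{-1/2}\}$, and gives the matching bound.

(c) The second claim of Lemma 6 and Lemma 5 give the divergence. Lemma 1 then gives the lower bound, and Theorem 1 gives the upper bound. ∎

**Theorem 3 (Shuffling versus independent coins).** In the setting of Section 3, the following hold on both $\mathcal C_\kappa$ and $\mathcal Q_\kappa$.

(a) For fixed $\rho$, the uniform shuffle has $\mathcal T=\Theta(\kappa+\kappa^{3/2}/R)$.

(b) Independent coins have $\mathcal T=\Theta(\kappa/\rho)$. Moreover, for every $\eta\le1/2$ and every $R$, without any restriction on $h$,
$$\mathbb E\mathbf V(\mathbf x^{k+1})\le\Big(1-\frac{\rho(1-e^{-2h})}{2\kappa}\Big)\mathbb E\mathbf V(\mathbf x^k).$$

*Proof.* (a) The lower bound follows from Theorem 2(a) with $K=R$.

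For the upper bound, let $h\le1/10$ and fix $r$. Draw a uniform word conditioned on $\xi_r=1$, and swap position $r$ with a uniformly chosen zero. The result is a uniform word conditioned on $\xi_r=0$.

Before step $r$, the two words differ in at most one position. By (1), the two trajectories separate there by at most $\sqrt2\,\eta\|g_1\|$. Each later step before $r$ multiplies their distance by at most $1+\eta$. So the two values of $g_r$ differ by at most $2\eta\|g_1\|$. Since
$$\mathbb E[\delta_rg_r]=\rho(1-\rho)\big(\mathbb E[g_r\mid\xi_r=1]-\mathbb E[g_r\mid\xi_r=0]\big),$$
we obtain $\|\mathbb E\mathcal E\|\le2(h/R)\|g_1\|$. Apply Lemma 2 with $h=\min\{1/10,\ R/(8\sqrt\kappa)\}$.

(b) Given the past, $\mathbb EP_r=D$, and $P_r^2=P_r$ always holds. Proposition 1 gives
$$\mathbb E[V(x_r)\mid x_{r-1}]=V(x_{r-1})-2\eta\langle x_{r-1},g_r\rangle+\eta^2\|g_r\|^2\le V(x_{r-1})-2\eta f(x_{r-1}).$$
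By convexity, $f(x_r)\ge f(x_{r-1})-\eta\|g_r\|^2\ge(1-2\eta)f(x_{r-1})$. Summing over the round yields
$$\mathbb EV(x_R)\le V(x_0)-\big(1-(1-2\eta)^R\big)f_0\le V(x_0)-(1-e^{-2h})f_0 .$$
Averaging over clients proves the contraction. Taking $h=1/2$ gives $\mathcal T\le4\kappa/\rho$, and Lemma 1 gives $\mathcal T\ge\kappa/(2\rho)$. ∎

We now return to the quantities used by Wu et al. Let $F_i(w)=\min_pL_i(w,p)$ and $F=\frac1N\sum_iF_i$. With smoothness constant $1$, their bound on $\|\nabla F\|^2$ after $T$ rounds contains a term of order at least $(\sigma_F\Delta/T)^{2/3}$. Here $\sigma_F$ bounds the gradient divergence and $\Delta$ is the initial gap.

**Corollary 1 (The $T^{-2/3}$ rate).** Fix an order, a step size with $h\le1/2$, a horizon $T\ge1$, and numbers $0<\sigma_F^2\le\Delta$. There are a problem satisfying Assumptions 1 and 2 and a start such that $\|\nabla F_i-\nabla F\|\le\sigma_F$ everywhere, $F(w^0)-\min F\le\Delta$, and
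$$\min_{k\le T}\|\nabla F(w^k)\|^2\ge\frac1{100}\Big(\frac{d\,\sigma_F\Delta}T\Big)^{2/3}.$$

*Proof.* We use the worse of two problems.

First, take the construction of Lemma 4, but continue $\psi'_\pm$ by constants outside $[0,u_1^\pm]$. The point $\bar w$ is still fixed. All gradients of $F_\pm$ have norm at most $2$, so $\|\nabla F_\pm-\nabla F\|\le2$. Since $u_1^\pm\le22$, we also have $F(\bar w)\le25$. Projecting $\nabla F(\bar w)=\frac12(g_1^+a_+-g_1^-a_-)$ orthogonally to $a_-$ gives
$$\|\nabla F(\bar w)\|\ge\frac{g_1^+|b_+-b_-|}{2\|a_-\|}\ge\frac{hd}{50}.$$
Replace $F_\pm(w)$ by $\nu^2F_\pm(w/\nu)$ with $\nu=\sigma_F/5$, and start at $\nu\bar w$. The constraints hold, and $\|\nabla F(w^k)\|^2\ge(hd\sigma_F/250)^2$ for all $k$.

Second, take identical clients with $F=\frac\mu2\theta^2$, where $\mu=\min\{1,1/(2hT)\}$, and let the initial gap be $\Delta$. For $k\le T$ we have $|\theta^k|\ge(1-h\mu)^k|\theta^0|\ge|\theta^0|/2$. Hence $\|\nabla F(w^k)\|^2\ge\mu\Delta/2$.

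If $\mu=1$, the second problem suffices, because $\sigma_F^2\le\Delta$ and $d\le1$. Otherwise, the larger of the two lower bounds is at least
$$\Big(\frac{hd\sigma_F}{250}\Big)^{2/3}\Big(\frac\Delta{4hT}\Big)^{2/3}=\frac1{100}\Big(\frac{d\,\sigma_F\Delta}T\Big)^{2/3}.\qquad∎$$

The FedPFT order has $d\ge1/4$. In this range of constant step sizes, it therefore admits no guarantee in terms of $\sigma_F$, $\Delta$ and $T$ that decays faster than $T^{-2/3}$. This remains true for convex clients that agree on the solution.

**Remark 1 (The source of the cost).** In every hard instance, the prompts can be kept exactly optimal throughout training. Fitting them more accurately cannot help. On the other hand, the proof of Theorem 3(b) with $P_r=D=I$ recovers the known $O(\kappa)$ bound for joint updates. The extra cost comes from freezing $\theta$ while $\tau$ moves.

**Remark 2 (Larger steps).** Suppose a problem with condition number $\kappa_0$ fails at $h=1/2$. For $h>1/2$, multiply its losses by $1/(2h)$. This gives a problem in $\mathcal C_{2h\kappa_0}$ with the same iterates. The divergence in Theorem 2(c) therefore extends to all $C/\sqrt\kappa\le h\le\kappa/C$.

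**Remark 3 (Server step sizes).** Multiplying the averaged update by a positive constant preserves both the fixed point in Lemma 4 and the negative eigenvalue in Lemma 5. The restrictions on $h$ thus persist. However, a large server step can compensate for a very small $h$, as in [4]. Our lower bounds on rounds apply to plain averaging only.

## 5 Conclusion

We determined what reordering can achieve for the dual-phase strategy of FedPFT on convex clients with a common minimizer, in the setting of Section 3. Aligning first and training afterwards is the worst order up to constants. For a fixed ratio of step types, a fixed order reaches $O(\kappa)$ rounds only with $\Omega(\sqrt\kappa)$ phases on smooth convex clients. On quadratics it needs $\Omega(\kappa^{1/4})$ phases and $\Omega(\sqrt\kappa)$ local steps. Centered orders meet these bounds, and independent coins reach $O(\kappa)$ rounds with any number of local steps.

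## 6 Limitations and Future Work

Our results are worst-case optimization bounds. They do not contradict the accuracy gains that Wu et al. report for neural networks, and we have not tested independent coins in that setting. The lower bounds assume a constant step size and an order that is fixed or redrawn from one distribution. They do not cover schedules that vary deterministically or adaptively across rounds. For random orders with few phases on non-quadratic losses, a gap remains between the lower bound of Theorem 2(a) and the upper bound of Theorem 1.
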